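# Capacity Expansion in Networks – Approximability and the Limits of Strong Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the capacity expansion problem, capacity is bought in whole batches on the edges of an $n$-node network that already has some capacity, so that a traffic matrix can be routed fractionally at minimum cost. We prove that, for every fixed $\varepsilon>0$, it is NP-hard to approximate the optimum within a factor $n^{1-\varepsilon}$. This holds with one batch size, no flow costs and small integer data, both on series-parallel networks and on general networks with only three demands. Without flow costs a rounding procedure achieves the factor $3n$, so the exponent is best possible.

We also prove a bound that needs no complexity assumption. On some networks of either kind, a linear formulation that does not depend on the batch costs, and has integrality gap at most $n^{1-\varepsilon}$ for all of them, needs $2^{n^\delta}$ inequalities, where $\delta>0$ depends only on $\varepsilon$.

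## 1 Introduction and Formulation.

This paper determines how well the capacity expansion problem (CEP) of Bienstock and Günlük [6] can be approximated, and gives limits on the strength of its formulations.

An instance consists of a connected undirected graph $G=(V,E)$ with $n$ nodes and $m$ edges, existing capacities $C_e\ge0$, and traffic demands $t_{oi}\ge0$ from node $o$ to node $i$. Capacity is sold in batches of size 1 and of size $\lambda$, and an edge offers its full capacity in each direction. Let $x_e,y_e$ be the numbers of batches bought for edge $e$, and let $f^o$ be the flow originating at $o$. The constraints are

$$\sum_{\{i,j\}\in E}f^o_{ji}-\sum_{\{i,j\}\in E}f^o_{ij}=t_{oi}\qquad o,i\in V,\ o\ne i,\tag{1}$$

$$\sum_{o\in V}f^o_{ij}\le C_e+x_e+\lambda y_e\qquad\text{for both orientations }(i,j)\text{ of each }e\in E,\tag{2}$$

with $f\ge0$ and $x,y$ non-negative and integral. Batches, and possibly flows, have non-negative costs. We write OPT for the minimum total cost.

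Bienstock and Günlük sought a strong linear formulation of this problem. Their cut-set, flow-cut-set and three-partition facets closed almost all of the gap on their sparse test network, but not on their hardest instances. They proposed partitions into more classes and reformulations with additional variables, and many further inequalities have since been found [1], [3], [4], [21]. The question behind this work is whether some tractable formulation is strong on every instance.

We give a negative answer on two restricted kinds of instances. In both, only unit-batches are sold, there are no flow costs, $m=O(n)$, and all data are integers bounded by $O(n)$.

- **Kind A.** The graph is series-parallel, and the traffic matrix is symmetric with entries 0 and 1.
- **Kind B.** The traffic matrix has only three positive entries.

On each kind it is NP-hard to approximate CEP within $n^{1-\varepsilon}$ (Theorem 5.1). Rounding a linear program gives the ratio $3(n-1)$ without flow costs and $2m+1$ with them (Theorem 5.3). On trees the routing is forced and CEP is trivial, so Kind A has the smallest treewidth at which hardness can occur.

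We then turn to formulations. Unless NP = coNP, no class of inequalities with short proofs of validity guarantees a gap of at most $n^{1-\varepsilon}$, however hard it may be to separate (Corollary 5.2). Unconditionally, an extended formulation that does not depend on the costs needs $2^{n^\delta}$ inequalities to give such a guarantee (Theorem 6.3).

The closest earlier results concern connectivity requirements. Carr, Fleischer, Leung and Phillips [9] obtain ratios that can be of order $m$ by using knapsack-cover inequalities. Chakrabarty, Chekuri, Khanna and Korula [10] show that this particular relaxation has gap $\Omega(n)$ for a single pair of nodes. They also prove hardness within $2^{\log^{1-\varepsilon}n}$ on directed graphs, and Chakrabarty, Krishnaswamy, Li and Narayanan [11] obtain this factor on undirected graphs. These bounds hold if NP has no randomized quasi-polynomial algorithms. Subdividing edges turns the undirected single-pair problem into a case of CEP, and we know of no stronger published lower bound for CEP.

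Existing capacity is essential to our results. Without it, and without flow costs, CEP is equivalent up to a constant factor to a non-uniform buy-at-bulk problem. For that problem Gholami and Hajiaghayi [15] give a logarithmic approximation.

Our proof has two parts. Section 2 builds networks in which one pays for the positive entries of a solution to a system of linear equations. Earlier encodings of linear programs by flows are due to Itai [18] and to De Loera and Onn [13]. Sections 3 and 4 build a system that either has a very sparse 0/1 solution, or has only solutions whose support is nearly as large as the description of the system. Amaldi and Kann [2] proved hardness within $2^{\log^{1-\varepsilon}n}$ for sparse solutions, and Umans [24] used dispersers to obtain large gaps in related problems. We need a gap that is nearly linear in the number of non-zero *coefficients*. We obtain it from the lossless expanders of Guruswami, Umans and Vadhan [17], without the PCP theorem.

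We use the following notation. All distributions are on finite sets, and $\|\mu-\mu'\|$ is the total variation distance. For a map $h$, we write $h\mu$ for the distribution of $h(v)$ when $v$ has distribution $\mu$. Note that $\|h\mu-h\mu'\|\le\|\mu-\mu'\|$. The marginal of $\mu$ on a set $I$ of coordinates is $\mu|_I$. Averages $\mathbf E_z$ are uniform, and logarithms have base two.

## 2 Networks that Solve Linear Equations.

Suppose that the existing capacity across a cut equals the traffic that must cross it. Then every edge of the cut is full, and its capacity constraint becomes an equation. In this section we use such equations to represent a given linear system.

**Definition 2.1** *A* **priced system** *consists of equations*

$$\sum_{j\in A_i}\xi_j=\beta_i\tag{3}$$

*in variables $0\le\xi_j\le1$, some of which are called priced. Each $A_i$ is non-empty, each $\beta_i$ is an integer between $0$ and $|A_i|$, and each variable occurs in at least two equations. The* **length** *of the system is $L=\sum_i|A_i|$.*

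**Definition 2.2** *A network with capacities and demands* **simulates** *a priced system if it has a separate edge, called a* **gate**, *for each priced variable, and the following hold.*

*(i) For every 0/1 solution $\xi$, the traffic can be routed after adding $2\xi_j$ unit-batches to the gate of each priced variable $j$.*

*(ii) If the traffic can be routed after adding capacity to gates only, then the system has a solution in which $\xi_j=0$ whenever the gate of $j$ received no capacity.*

**Theorem 2.3** *Every priced system is simulated by a network of Kind A with $L\le n=O(L)$, which can be constructed in polynomial time.*

Proof. Take two nodes $a_0,b_0$. For each equation $i\ge1$, add nodes $a_i,b_i$ and edges

$$\{a_0,a_i\}\text{ of capacity }2(|A_i|-\beta_i),\qquad\{b_0,b_i\}\text{ of capacity }2\beta_i.$$

For each $j\in A_i$ add two *sites* $u_{ij},v_{ij}$. Join each of them to $a_i$ and to $b_i$ by edges of capacity one. The nodes $a_i,b_i$ and these sites form *cluster* $i$.

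Call $\{u_{ij},v_{ij}\}$ an *inner pair* of variable $j$. If $j$ occurs in equations $i_1,\dots,i_r$, its *outer pairs* are $\{v_{i_sj},u_{i_{s+1}j}\}$ for $s=1,\dots,r$, where $i_{r+1}=i_1$. Every pair has one unit of demand in each direction. Thus the pairs of $j$ form a cycle, alternately inner and outer, and each outer pair joins two different clusters.

For each priced variable $j$, split one of its sites, say in cluster $i$, into nodes $u'$ and $u''$. The node $u'$ keeps the edge to $a_i$ and the outer demand. The node $u''$ keeps the edge to $b_i$ and the inner demand. The gate is a new edge $\{u',u''\}$ of capacity zero. We continue to regard $\{u',u''\}$ as one site.

The sites of cluster $i$ give parallel paths from $a_i$ to $b_i$, and the clusters lie in parallel between $a_0$ and $b_0$. The graph is therefore series-parallel, and the size bounds are immediate.

Let $\xi$ be a 0/1 solution. If $\xi_j=1$, route the inner pairs of $j$ through $a$-nodes and its outer pairs through $b$-nodes. If $\xi_j=0$, do the opposite. In each direction, an edge leaving a site carries one unit and the gate of $j$ carries $2\xi_j$ units. The edges $\{a_0,a_i\}$ and $\{b_0,b_i\}$ carry $\sum_{j\in A_i}2(1-\xi_j)$ and $\sum_{j\in A_i}2\xi_j$ units, which are their capacities. This proves (i).

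For (ii), decompose a feasible routing into simple paths. Give each path half its weight and forget its direction. Each pair now has paths of total weight one, and the weight on an edge is at most its capacity.

Exactly two pairs have one end in a given site, and the edges leaving the site have total capacity two. Hence these edges are full, the paths of those two pairs cross this cut exactly once, and no other path meets the site. The same reasoning applies to cluster $i$, whose cut has capacity $2|A_i|$ and separates $2|A_i|$ outer pairs.

Consequently an inner path passes from one site to the other through $a_i$ or through $b_i$. An outer path passes through $a_i,a_0,a_{i'}$ or through $b_i,b_0,b_{i'}$. At each site, the fractions of the inner and the outer pair that use $a$-nodes add up to one. Following the cycle of $j$, we see that all its inner pairs have the same fraction $\xi_j$, and all its outer pairs have fraction $1-\xi_j$. Since $\{a_0,a_i\}$ is full,

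$$\sum_{j\in A_i}2(1-\xi_j)=2(|A_i|-\beta_i),$$

which is (3). Finally, if the gate of $j$ has no capacity, the inner pair at $u''$ must use $b_i$, so $\xi_j=0$. ∎

**Example 2.4** *Take three priced variables with $\xi_1+\xi_2=\xi_2+\xi_3=\xi_1+\xi_3=1$. The only solution is $(\frac12,\frac12,\frac12)$. If capacity is added to gates only, all three gates need a batch, and every demand is split evenly. So the network charges for the support of $\xi$, but does not force $\xi$ to be integral.*

The second construction uses the variable paths of Even, Itai and Shamir [14]. A third commodity then fills an acyclic network so that no edge can be used backwards, a device familiar from Vygen [25].

**Theorem 2.5** *Every priced system is simulated by a network of Kind B with $L\le n=O(L)$, which can be constructed in polynomial time.*

Proof. We first build an acyclic digraph $D$ with terminals $s_1,t_1,s_2,t_2$. Arcs have capacity one unless stated otherwise.

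For each variable $j$, take an arc $(s_2,o_j)$ and two directed paths $\Pi_j^+,\Pi_j^-$ from $o_j$ to $t_2$, with new interior nodes. Each path contains one designated arc, called a *port*, for every equation containing $j$. If $j$ is priced, $\Pi_j^+$ also contains the gate $(p_j,p_j')$, of capacity zero. Ports and gates are node-disjoint, and their ends are interior nodes. The paths can be chosen with total length $O(L)$.

For each equation $i$, add arcs $(s_1,r_i^+)$ and $(s_1,r_i^-)$ of capacities $|A_i|-\beta_i$ and $\beta_i$. For $j\in A_i$, add an arc from $r_i^\pm$ to the tail of the port for $i$ on $\Pi_j^\pm$. Add an arc from the head of every port to $t_1$. The demand from $s_1$ to $t_1$ is $L$, and the demand from $s_2$ to $t_2$ is the number of variables. Each demand equals the capacity leaving its source.

Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the capacities entering and leaving $v$ in $D$. Add nodes $s_3,t_3$. For each node $v\notin\{s_1,s_2\}$ of $D$, add an arc $(s_3,v)$ of capacity $\mathrm{out}(v)$. Add also an arc $(v,t_3)$ whose capacity is $\mathrm{in}(v)$ minus the demand ending at $v$; this is non-negative. The demand from $s_3$ to $t_3$ is the capacity leaving $s_3$, which equals the capacity entering $t_3$. At every node we now have

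$$\text{capacity out}-\text{capacity in}=\text{demand starting}-\text{demand ending}.\tag{4}$$

The network is obtained by forgetting directions.

Let $\xi$ be a 0/1 solution. Commodity 2 uses $\Pi_j^+$ if $\xi_j=1$, and $\Pi_j^-$ otherwise. Commodity 1 sends a unit through each port of the other path, which is possible by (3). Commodity 3 takes the remaining capacity of every arc other than the gates, and sends $\xi_j$ units backwards through the gate of $j$. The net total flow on each gate is zero, so (4) shows that commodity 3 satisfies its conservation equations. This proves (i).

For (ii), choose node heights $\rho$ that are equal at the two ends of each gate and increase strictly along every other arc. Let $F_{uv}$ be the total flow from $u$ to $v$ in a feasible routing. Flow conservation and (4) give

$$\sum_{(u,v)}(F_{uv}-F_{vu})(\rho_v-\rho_u)=\sum_{(u,v)}C_{uv}(\rho_v-\rho_u),$$

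where the sums are over the arcs other than the gates. Since $F_{uv}\le C_{uv}$ on these arcs, we must have $F_{vu}=0$ on all of them.

Decompose commodities 1 and 2 into simple paths. These paths avoid $s_3$ and $t_3$. They cannot cross a gate backwards, because the only other way into $p_j'$ is from $s_3$. So they are directed paths of $D$.

Commodity 2 therefore sends some amount $\xi_j$ along $\Pi_j^+$ and $1-\xi_j$ along $\Pi_j^-$. Here $\xi_j=0$ if the gate of $j$ has no capacity. Commodity 1 fills the arcs leaving $s_1$, and its flow through $r_i^\pm$ must continue through the ports adjacent to that node. Hence

$$\sum_{j\in A_i}(1-\xi_j)\ge|A_i|-\beta_i,\qquad\sum_{j\in A_i}\xi_j\ge\beta_i,$$

and (3) follows. ∎

## 3 Lossless Hashing.

We will need to describe a distribution of small support, on an exponentially large set, by a table only slightly larger than its support. This section supplies the tool.

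**Definition 3.1** *A family $(h_z)_{z\in\mathcal Z}$ of $\mathbb F_2$-linear maps into a vector space $\Gamma$ is* **$(\Lambda,\eta)$-lossless** *if $\mathbf E_z|h_z(T)|\ge(1-\eta)|T|$ whenever $|T|\le\Lambda$. We call $z$ a* **seed**. *For a tuple $z=(z_1,\dots,z_r)$ of seeds, we write $h_z=(h_{z_1},\dots,h_{z_r})$.*

The next lemma is a case of the theorem of Guruswami, Umans and Vadhan. That their maps can be made linear was observed by Cheraghchi, see [12].

**Lemma 3.2** *Let $u\ge2$ be a power of two, let $a\ge1$ and $1\le\ell\le u$ be integers, and put $\Lambda=u^{a\ell}$. There is a $(\Lambda,1/u)$-lossless family on $\mathbb F_2^u$ with $u^{a+3}$ seeds and $|\Gamma|=\Lambda^{1+3/a}$. For fixed $a$ it can be constructed in time polynomial in $u$.*

Proof. Let $p$ be an irreducible polynomial of degree $u$ over $\mathbb F_q$, and let $H\ge2$ be an integer. For a polynomial $v$ of degree less than $u$ and for $z\in\mathbb F_q$, set

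$$h_z(v)=\big((v^{H^i}\bmod p)(z)\big)_{i=0}^{\ell-1}.$$

Theorem 3.3 of [17] states that

$$\sum_z|h_z(T)|\ge\big(q-(u-1)(H-1)\ell\big)|T|\qquad\text{whenever }|T|\le H^\ell.$$

Take $q=u^{a+3}$ and $H=u^a$, so that the factor on the right is at least $q(1-1/u)$. The maps are additive because $H$ is a power of the characteristic. Restrict them to polynomials with coefficients in $\mathbb F_2$. The field and $p$ can be found deterministically in polynomial time [23]. ∎

We next show that $k$ seeds handle supports of size $\Lambda^k$. Part (ii) is a form of a standard property of expanders in sparse recovery [5].

**Lemma 3.3** *Let the family be $(\Lambda,\eta)$-lossless, let $r\ge k$, and let $z$ range over $\mathcal Z^r$.*

*(i) If $|\operatorname{supp}\mu|\le\Lambda^k$, there are* **decoders** *$\psi_z:\Gamma^r\to\operatorname{supp}\mu$ such that $h_z(\psi_z(w))=w$ for all $w\in h_z(\operatorname{supp}\mu)$, and*

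$$\mathbf E_z\Pr_{v\sim\mu}[\psi_z(h_z(v))\ne v]\le k\eta.$$

*(ii) If $\mu$ and $\mu'$ each have support of size at most $\Lambda^k/2$, then*

$$\|\mu-\mu'\|\le\mathbf E_z\|h_z\mu-h_z\mu'\|+2k\eta.$$

Proof. We first show, by induction on $k$, that $k$ independent seeds map any set $T$ with $|T|\le\Lambda^k$ to at least $(1-\eta)^k|T|$ values on average. The case $k=1$ is the definition.

Divide $T$ into at most $\Lambda^{k-1}$ groups of size at most $\Lambda$. In each group keep one element for each value taken by $h_{z_1}$. On average at least $(1-\eta)|T|$ elements are kept, and each fibre of $h_{z_1}$ contains at most $\Lambda^{k-1}$ of them. Apply the induction hypothesis to each fibre with the remaining seeds. This proves the claim. Further seeds can only enlarge the image.

Let $\psi_z(w)$ be a preimage of $w$ of largest probability, chosen arbitrarily in $\operatorname{supp}\mu$ if there is no preimage there. The probability of correct decoding is

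$$\int_0^1\big|h_z(\{v:\mu(v)>\tau\})\big|\,d\tau.$$

Its average is at least $(1-\eta)^k\ge1-k\eta$, which proves (i).

For (ii), use the decoders of $(\mu+\mu')/2$. Their error probabilities under $\mu$ and $\mu'$ add up to at most $2k\eta$ on average. Now apply the triangle inequality to $\mu$, $\psi_zh_z\mu$, $\psi_zh_z\mu'$ and $\mu'$. ∎

## 4 Equations without Sparse Solutions.

As Example 2.4 shows, we cannot require solutions of a priced system to be integral. We now construct systems in which any solution of moderately small support yields a solution of a discrete problem.

**Definition 4.1** *Let $N$ be a power of two. A* **selection instance** *of order $N$ consists of non-empty sets $W_1,\dots,W_N\subseteq\mathbb F_2^{N^2}$, each of size at most $N^6$. A solution is a choice of $v_i\in W_i$ with $v_1+\dots+v_N=0$.*

Throughout this section $k\ge9$ is a fixed integer and $N$ is sufficiently large. Constants in $O(\cdot)$ may depend on $k$.

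**Theorem 4.2** *From a selection instance one can construct, in time polynomial in $N$, a power of two $\Lambda\ge N$, an integer $K\le\Lambda$, and a priced system of length $L$ with $\Lambda^k\le L=O(\Lambda^{k+10})$. Its priced variables include a variable $\xi_{i,v}$ for each $i$ and each $v\in W_i$. With $M=\Lambda^k/2$, the following hold.*

*(i) Every solution $(v_i)$ of the selection instance gives a 0/1 solution in which exactly $K$ priced variables equal one, and $\xi_{i,v}=1$ exactly when $v=v_i$.*

*(ii) If a solution $\xi$ has at most $M$ positive priced variables, then the selection instance has a solution with $\xi_{i,v_i}>0$ for all $i$.*

The construction uses two families of hash maps. The first describes the partial sums of the $v_i$ by short symbols. To verify these sums we need joint distributions of $3k+1$ symbols, as in the Sherali–Adams hierarchy [22]. Written out in full, those distributions would have far more than $M$ entries. The second family compresses them.

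Put

$$b=\lceil\log(2k+2)\rceil+1,\qquad u=N^b,\qquad\eta=1/u,\qquad\Lambda=u^{12k^2}.$$

Lemma 3.2 with $a=1$ gives a $(\Lambda,\eta)$-lossless family $(g_s)_{s\in\mathcal S}$ from $\mathbb F_2^{N^2}$ to a space $\Sigma$, where $|\mathcal S|=u^4$ and $|\Sigma|=\Lambda^4$. Fix an encoding of each $W_i$ by distinct elements of $\Sigma$.

Take a complete binary tree with leaves $1,\dots,N$. Introduce a *symbol* $Y_i$ for each leaf, and a symbol $X_{B,s}$ for each tree node $B$ and each $s\in\mathcal S$. Symbols take values in $\Sigma$. We consider the following *relations*, for all leaves $i$, all seeds $s$, and all nodes $B$ with children $B',B''$:

$$Y_i\in W_i,\tag{5}$$

$$Y_i\in W_i\ \text{ and }\ X_{i,s}=g_s(Y_i),\tag{6}$$

$$X_{B,s}=X_{B',s}+X_{B'',s},\tag{7}$$

$$X_{\mathrm{root},s}=0.\tag{8}$$

We view each relation as a subset $R$ of $\Sigma^{I(R)}$, where $I(R)$ is its set of symbols.

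The set $\mathcal X$ of all symbols has size at most $u^5$, so $\Sigma^{\mathcal X}$ has binary dimension at most $u^6$. Apply Lemma 3.2 with $u^6$ in place of $u$, and with $a=k$ and $\ell=2k$. We obtain a $(\Lambda,\eta)$-lossless family $(h_z)$ from $\Sigma^{\mathcal X}$ to a space $\Gamma$, with

$$|\mathcal Z|=u^{6(k+3)},\qquad|\Gamma|=\Lambda^{1+3/k}.$$

For $J\subseteq\mathcal X$, identify $\Sigma^J$ with the vectors that vanish outside $J$. Write $a_X$ for the vector with value $a$ at symbol $X$ and zero elsewhere. From now on $z$ ranges over $\mathcal Z^{k+1}$.

The unknowns of the system are the entries of the following distributions, which we call *tables*:

- $U_R$ on $R$, for each relation $R$;
- $P_{J,z}$ on $\Gamma^{k+1}$, for $1\le|J|\le3k+1$, and $P_{\emptyset,z}$ on $\{0\}$;
- $Q_{J,X,z}$ on $\Gamma^{k+1}\times\Sigma$, for $|J|\le3k$ and $X\notin J$.

The tables are subject to four types of *links*. In the first three, $(w,a)$ has distribution $Q_{J,X,z}$.

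(L1) The distribution of $w$ is $P_{J,z}$.

(L2) The distribution of $w+h_z(a_X)$ is $P_{J\cup X,z}$.

(L3) If $z$ and $z'$ differ only in position $j$, then $Q_{J,X,z}$ and $Q_{J,X,z'}$ have the same marginal after $w_j$ is deleted.

(L4) For each relation $R$, $h_zU_R=P_{I(R),z}$.

There are $O(u^{6(3k+1)})$ sets $J$, pairs $(J,X)$ and relations. Each accounts for $O(|\mathcal Z|^{k+2})$ tables and links. The total is $O(u^{6(k^2+8k+7)})$, which is less than $\Lambda$ because $k\ge9$. Let $K$ be the number of tables. A table has at most $|\Gamma|^{k+1}|\Sigma|\le\Lambda^{k+9}$ entries, and some tables have more than $\Lambda^k$.

To obtain a priced system, give every table entry a priced variable $\xi_j$ and an unpriced variable $\bar\xi_j$, with $\xi_j+\bar\xi_j=1$. Require the priced variables of each table to add up to one. A link says that two tables have the same image under two given maps. For each value taken by either map, it gives an equation $\sum_{j\in A}\xi_j=\sum_{j\in A'}\xi_j$, which we write as

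$$\sum_{j\in A}\xi_j+\sum_{j\in A'}\bar\xi_j=|A'|.$$

The equations of one link have total length at most $2\Lambda^{k+9}$. After listing every equation twice, we have a priced system of the stated length. The variables $\xi_{i,v}$ are the entries of the table of relation (5).

Proof of Theorem 4.2 (i). Set $Y_i=v_i$, and let $X_{B,s}$ be the image under $g_s$ of the sum of the $v_i$ below $B$. This gives a vector $\sigma\in\Sigma^{\mathcal X}$ satisfying (5)–(8). Concentrate $U_R$ at $\sigma|_{I(R)}$, $P_{J,z}$ at $h_z(\sigma|_J)$, and $Q_{J,X,z}$ at $(h_z(\sigma|_J),\sigma(X))$. All the links hold. ∎

For (ii), fix a solution with at most $M$ positive priced variables. Our first task is to undo the compression. Call a distribution $\mu$ on $\Sigma^J$ a *$\delta$-model* of $J$ if

$$|\operatorname{supp}\mu|\le M\qquad\text{and}\qquad\mathbf E_z\|P_{J,z}-h_z\mu\|\le\delta.$$

The tables use $k+1$ seeds, although $k$ suffice for decoding. The spare seed allows us to replace the seeds one at a time.

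**Lemma 4.3** *Let $\mu$ be a $\delta$-model of $J$, where $|J|\le3k$, and let $X\notin J$. Put $\delta'=(2k+3)(\delta+2k\eta)$. Then $J\cup X$ has a $\delta'$-model $\mu'$ with $\|\mu'|_J-\mu\|\le\delta'$.*

Proof. Put $\theta=\delta+2k\eta$, and take the decoders of $\mu$ for tuples of length $k$ and of length $k+1$. A superscript $j$ on a tuple will mean that position $j$ is deleted. For $(w,a)$ distributed according to $Q_{J,X,z}$, let

$$\nu_z\text{ be the distribution of }(\psi_z(w),a),\qquad\nu_{z,j}\text{ that of }(\psi_{z^j}(w^j),a).$$

Both are distributions on $\Sigma^{J\cup X}$ with support of size at most $M$. By (L3), $\nu_{z,j}$ does not depend on $z_j$.

By (L1), $\|\nu_z-\nu_{z,j}\|$ is at most the probability, under $P_{J,z}$, that the two decoders disagree. Under $h_z\mu$ they disagree only if one of them errs. Therefore

$$\mathbf E_z\|\nu_z-\nu_{z,j}\|\le\delta+2k\eta=\theta.\tag{9}$$

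Choose $z,z'$ independently, and change $z$ into $z'$ one position at a time. Every intermediate tuple is uniformly distributed. The tuples before and after the $j$th change have the same $\nu_{\cdot,j}$, so by (9) that change moves $\nu$ by at most $2\theta$ on average. Hence there is a fixed $z'$ such that $\mu'=\nu_{z'}$ satisfies

$$\mathbf E_z\|\nu_z-\mu'\|\le(2k+2)\theta.\tag{10}$$

We have $\nu_z|_J=\psi_zP_{J,z}$, whose average distance from $\mu$ is at most $\delta+k\eta\le\theta$. With (10), this gives $\|\mu'|_J-\mu\|\le\delta'$.

By linearity, $h_z\nu_z$ is the distribution of $h_z(\psi_z(w))+h_z(a_X)$. By (L2), $P_{J\cup X,z}$ is the distribution of $w+h_z(a_X)$. These two vectors agree unless $w\notin h_z(\operatorname{supp}\mu)$, an event of probability at most $\|P_{J,z}-h_z\mu\|$. Thus $\mathbf E_z\|P_{J\cup X,z}-h_z\nu_z\|\le\delta$, and (10) shows that $\mu'$ is a $\delta'$-model. ∎

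**Lemma 4.4** *There are a number $\gamma$ with $k\eta\le\gamma=O(\eta)$ and distributions $\mu_J$ on $\Sigma^J$, for $|J|\le3k+1$, each with support of size at most $M$, such that*

$$\|\mu_J|_I-\mu_I\|\le\gamma\quad\text{for }I\subseteq J,\qquad\|\mu_{I(R)}-U_R\|\le\gamma\quad\text{for every relation }R.$$

Proof. Put $\delta_0=0$ and $\delta_{j+1}=(2k+3)(\delta_j+2k\eta)$. Let $\delta_*=\delta_{3k+1}$, so that $2k\eta\le\delta_*=O(\eta)$. The empty set has a 0-model. Adding the symbols of $J$ in any order, Lemma 4.3 gives a $\delta_{|J|}$-model of $J$. Choose one and call it $\mu_J$.

By Lemma 3.3 (ii), any two $\delta_*$-models of the same set are at distance at most $2\delta_*+2k\eta\le3\delta_*$. By (L4), $U_R$ is a 0-model of $I(R)$, so it is within $3\delta_*$ of $\mu_{I(R)}$.

Similarly, $\mu_{J\cup X}$ is within $3\delta_*$ of the model that Lemma 4.3 produces from $\mu_J$. Hence $\|\mu_{J\cup X}|_J-\mu_J\|\le4\delta_*$. Deleting symbols one at a time proves the lemma with $\gamma=4(3k+1)\delta_*$. ∎

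In particular, the probability of an event changes by at most $\gamma$ when we pass between nested sets that contain its symbols. Also, a relation $R$ fails with probability at most $2\gamma$ under any $\mu_J$ with $J\supseteq I(R)$.

Proof of Theorem 4.2 (ii). Let $W_i^+=\{v\in W_i:\xi_{i,v}>0\}$. For a tree node $B$, let $W_B^+$ be the set of sums obtained by choosing one vector from $W_i^+$ for each leaf $i$ below $B$. We must show that $0\in W^+_{\mathrm{root}}$.

Say that $B$ has *error at most $\delta$* if there are a set $I$ of at most $k$ symbols and a function $\varphi:\Sigma^I\to W_B^+$ such that

$$\mathbf E_s\ \mu_{I\cup X_{B,s}}\big[X_{B,s}\ne g_s(\varphi)\big]\le\delta.\tag{11}$$

For a leaf $i$, take $I=\{Y_i\}$. Let $\varphi=Y_i$ when $Y_i\in W_i^+$, and let $\varphi$ be any element of $W_i^+$ otherwise. Under $\mu_{I\cup X_{i,s}}$, relation (6) fails with probability at most $\gamma$, and $Y_i\notin W_i^+$ with probability at most $2\gamma$. So leaves have error at most $3\gamma$.

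Suppose that the children of $B$ have error at most $\delta$, as shown by $(I',\varphi')$ and $(I'',\varphi'')$. Put $J=I'\cup I''$ and $v=\varphi'+\varphi''$. Then $v$ is a function from $\Sigma^J$ to $W_B^+$. Let $\mathcal E_s$ be the event $X_{B,s}\ne g_s(v)$.

Work in the set consisting of $J$ and the three symbols of (7), which has at most $2k+3$ elements. The event $\mathcal E_s$ can occur only if (7) fails or the event in (11) occurs for one of the children. Averaged over $s$, this has probability at most $2\gamma+2(\delta+\gamma)$. Returning to $J\cup X_{B,s}$, we obtain

$$\mathbf E_s\ \mu_{J\cup X_{B,s}}[\mathcal E_s]\le2\delta+5\gamma.\tag{12}$$

The set $J$ may have $2k$ elements, so we must shorten it. The distribution of $v$ under $\mu_J$ has support of size at most $M$. Let $\psi_{s_1,\dots,s_k}$ be its decoders for the family $g$. For independent seeds $s_0,s_1,\dots,s_k$, put

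$$I=\{X_{B,s_1},\dots,X_{B,s_k}\},\qquad\varphi=\psi_{s_1,\dots,s_k}(X_{B,s_1},\dots,X_{B,s_k}).$$

This function takes values in $W_B^+$.

Now work in $J\cup I\cup X_{B,s_0}$, which has at most $3k+1$ elements. We have $X_{B,s_0}=g_{s_0}(\varphi)$ unless one of $\mathcal E_{s_0},\dots,\mathcal E_{s_k}$ occurs or the decoder errs on $v$. By (12) and Lemma 3.3, the average probability of these exceptions is at most $(k+1)(2\delta+6\gamma)+k\eta+\gamma$. Passing to $I\cup X_{B,s_0}$ costs another $\gamma$. Fixing the best $s_1,\dots,s_k$, we find that $B$ has error at most

$$(2k+2)\delta+(6k+9)\gamma.$$

Thus the error bound plus $4\gamma$ grows by a factor of at most $2k+2$ per level. The root has error at most

$$7\gamma(2k+2)^{\log N}\le7\gamma N^{b-1}=O(1/N).$$

Let $(I,\varphi)$ show this. By (8) and Lemma 4.4,

$$\mathbf E_s\ \mu_I[g_s(\varphi)\ne0]\le O(1/N)+3\gamma<\tfrac12.$$

For any $v\ne0$, Definition 3.1 applied to $\{0,v\}$ gives $\Pr_s[g_s(v)\ne0]\ge1-2\eta>\frac12$. Hence $\varphi$ must take the value zero, and $0\in W^+_{\mathrm{root}}$. ∎

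## 5 The Approximation Threshold.

We now combine the two constructions. Given $\varepsilon>0$, fix $k\ge9$ with $13/(k+11)\le\varepsilon$. Apply Theorem 4.2 to a selection instance, and then apply Theorem 2.3 or Theorem 2.5. For large $N$, the resulting network satisfies $M\le n\le\Lambda^{k+11}$, and so

$$\frac{M}{4\Lambda}>\Lambda^{k-2}\ge n^{1-\varepsilon}.\tag{13}$$

**Theorem 5.1** *For every fixed $\varepsilon>0$, it is NP-hard to approximate the optimum of CEP within a factor $n^{1-\varepsilon}$. This holds on instances of Kind A and on instances of Kind B.*

Proof. Take a 3SAT formula, with one binary coordinate for each occurrence of a variable in a clause. For each variable, form the set consisting of zero and the incidence vector of its occurrences. For each clause, form the set of the seven vectors, supported on its three coordinates, that list satisfying values of its variables. One vector can be chosen from each set with sum zero exactly when the formula is satisfiable. Padding with zero coordinates and with sets $\{0\}$ gives a selection instance of polynomial order.

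In the corresponding network, let a batch cost 1 on a gate and $M$ on every other edge. If the formula is satisfiable, Theorem 4.2 (i) and Definition 2.2 (i) give $\mathrm{OPT}\le2K\le2\Lambda$.

A solution of cost less than $M$ adds capacity to gates only, and to fewer than $M$ of them. By Definition 2.2 (ii) and Theorem 4.2 (ii), the formula is then satisfiable. So $\mathrm{OPT}\ge M$ for unsatisfiable formulas, and (13) completes the proof. ∎

Separation of the inequalities in [6] is not assumed to be easy, so Theorem 5.1 alone does not bound their strength. The next statement does. Call a class of valid inequalities *certifiable* if each member has polynomial encoding length and a proof of validity, of polynomial length, that can be checked in polynomial time. The cut-set, flow-cut-set, three-partition and spanning tree inequalities of [6] are certifiable, since each can be recomputed from the sets that define it.

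**Corollary 5.2** *Suppose that NP $\ne$ coNP, and fix $\varepsilon>0$ and a certifiable class. There are instances of each kind on which the linear relaxation, with the entire class added, has value less than $\mathrm{OPT}/n^{1-\varepsilon}$.*

Proof. Otherwise the relaxation has value greater than $2\Lambda$ for every unsatisfiable formula in the preceding reduction. A basic optimal dual solution has polynomial encoding length and uses polynomially many inequalities. Together with their proofs of validity, it is a polynomial certificate that the formula is unsatisfiable. ∎

We next show that elementary rounding matches the exponent in Theorem 5.1.

**Theorem 5.3** *CEP, with both batch sizes, can be approximated in polynomial time within a factor $2m+1$. If there are no flow costs, it can also be approximated within a factor $3(n-1)$.*

Proof. Let $\kappa\le\mathrm{OPT}$ be the largest cost of a batch bought by an optimal solution, or zero if none is bought. We try all the at most $2m+1$ possible values and keep the best result. Forbid batches that cost more than $\kappa$, and let $(\bar x,\bar y,\bar f)$ solve the linear relaxation. Its cost is at most OPT. Rounding $\bar x$ and $\bar y$ up adds at most $2m\kappa$, which proves the first claim.

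Suppose that there are no flow costs. For each batch size, take a minimum cost spanning forest of the edges on which that batch is allowed. Move the fractional batches of each edge $e$, with the flow that uses them, to the forest path between the ends of $e$. This path has at most $n-1$ edges, none more expensive than $e$. The cost is now at most $(n-1)\mathrm{OPT}$, and rounding up on the two forests adds at most $2(n-1)\kappa$. ∎

## 6 The Size of Strong Formulations.

In this section we use no complexity assumption. We fix a network with its capacities and demands, and let only the costs of the unit-batches vary.

**Definition 6.1** *A* **formulation** *is a system of linear equations and inequalities, in $x$ and any additional variables, such that every feasible integral capacity vector $x$ extends to a solution of the system. For a cost vector $c$, its* **value** *$z(c)$ is the infimum of $cx$ over the system.*

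Thus a formulation may depend on the graph, the capacities and the demands in any way, but not on $c$. As in Yannakakis [26] and Braun, Fiorini, Pokutta and Steurer [7], a small and strong formulation gives a short non-negative factorization of a slack matrix. In our case this matrix differs only by a polynomially small constant from one that does have a short factorization. We therefore need a lower bound that detects such a small difference.

Let $N$ be a large power of two, and put $q=N^6$ and $d=\lfloor\sqrt N\rfloor$. Let $\mathcal F\subseteq\mathbb F_q^N$ consist of the values, at $N$ fixed distinct points, of the polynomials of degree less than $3d$. Any $3d$ coordinates of a uniform $f\in\mathcal F$ are independent and uniform. For a list $S=(S_1,\dots,S_N)$ of subsets of $\mathbb F_q$, put

$$\operatorname{miss}(f,S)=|\{i:f_i\notin S_i\}|.$$

Call $S$ *blocking* if $\operatorname{miss}(f,S)\ge1$ for every $f\in\mathcal F$.

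The following proof combines a low-degree truncation of a planted distribution, as in Brown-Cohen and Raghavendra [8], with a decomposition of the type used in [16] and [19].

**Lemma 6.2** *Let $0<\theta\le1$. Suppose that the matrix $\operatorname{miss}(f,S)-\theta$, indexed by $f\in\mathcal F$ and blocking $S$, is a sum of $r$ non-negative matrices of rank one. Then $r+1\ge\theta2^d/N$.*

Proof. Choose $f\in\mathcal F$ and all the subsets $S_i$ uniformly and independently. Let $\chi_i=1$ if $f_i\in S_i$, and $\chi_i=-1$ otherwise. Put

$$\chi_T=\prod_{i\in T}\chi_i,\qquad\Phi=\sum_{|T|\le2d}\chi_T.$$

Then $|\Phi|\le N^{2d}$ and $\mathbf E\,\Phi=\mathbf E[\Phi\chi_i]=1$. Since $\operatorname{miss}=\sum_i(1-\chi_i)/2$, we have

$$\mathbf E[\Phi\cdot(\operatorname{miss}-\theta)]=-\theta.\tag{14}$$

We claim that, for every $\mathcal A\subseteq\mathcal F$ and every set $\mathcal B$ of lists,

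$$\mathbf E[\Phi\,1_{f\in\mathcal A}\,1_{S\in\mathcal B}]\ge-2^{-d}.\tag{15}$$

To prove this, remove pieces from $\mathcal A$ as long as the remainder $\mathcal A'$ has density greater than $N^{-3d}$ in $\mathcal F$. Choose a largest set $I$, subject to $|I|\le3d$, such that some value $\alpha$ of $f|_I$ occurs in at least a fraction $N^{-3|I|}$ of $\mathcal A'$. The empty set qualifies. The next piece is $\mathcal P=\{f\in\mathcal A':f|_I=\alpha\}$.

The density of $\mathcal P$ in $\mathcal F$ is greater than $N^{-3d-3|I|}$ and at most $N^{-6|I|}$, so $|I|<d$. By the choice of $I$, if $T$ is disjoint from $I$ and $1\le|T|\le2d$, then every value of $f|_T$ has probability at most $N^{-3|T|}$ in $\mathcal P$. The final remainder contributes at least $-N^{-3d}N^{2d}=-N^{-d}$ to (15).

Fix a piece $\mathcal P$, and for $0\le j\le2d$ put

$$\phi_j(S)=\sum_{T\cap I=\emptyset,\ |T|=j}\mathbf E_{f\in\mathcal P}\,\chi_T.$$

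This is a multilinear polynomial of degree $j$ in the independent signs that describe $S$. Different sets $T$ contribute different monomials. The coefficients contributed by $T$ are the probabilities of the values of $f|_T$, so their squares add up to at most $N^{-3j}$. Hence $\mathbf E\,\phi_j^2\le N^{-2j}$.

The hypercontractive inequality [20, Theorem 9.21] states that a polynomial of degree $j$ in independent uniform signs has $L^p$ norm at most $(p-1)^{j/2}$ times its $L^2$ norm, for $p\ge2$. With $p=N$, the $L^N$ norm of $\phi_j$ is at most $N^{-j/2}$. By Markov's inequality, outside a set of lists of probability at most $2dN^{-N/4}$, we have

$$|\phi_j(S)|\le N^{-j/4}\qquad\text{for all }1\le j\le2d.\tag{16}$$

For given $S$, the signs $\chi_i$ with $i\in I$ are constant on $\mathcal P$, and

$$\mathbf E_{f\in\mathcal P}\,\Phi=\sum_{j=0}^{2d}\phi_j\sum_{T\subseteq I,\ |T|\le2d-j}\chi_T.$$

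Suppose that (16) holds. For $j\le d$ the inner sum equals $\prod_{i\in I}(1+\chi_i)\ge0$. Also $\sum_{j\le d}\phi_j\ge0$, because $\phi_0=1$. The terms with $j>d$ have total absolute value at most $2^dN^{-d/4}$. Summing over the pieces, weighted by their densities, we find that the left side of (15) is at least

$$-N^{-d}-2^dN^{-d/4}-2dN^{2d-N/4}.$$

This is at least $-2^{-d}$ for large $N$, which proves (15).

Each of the $r$ given matrices has entries at most $N$. It can therefore be written as $a(f)b(S)$ with $0\le a\le1$ and $0\le b\le N$. Put $b(S)=0$ when $S$ is not blocking. Integrating (15) over the level sets of $a$ and $b$ gives $\mathbf E[\Phi ab]\ge-N2^{-d}$.

A random list fails to be blocking with probability at most $|\mathcal F|2^{-N}=N^{18d}2^{-N}$. Such lists contribute at most $N^{20d+1}2^{-N}\le N2^{-d}$ in absolute value to (14). Hence $-\theta\ge-(r+1)N2^{-d}$. ∎

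**Theorem 6.3** *For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large networks of Kind A, and of Kind B, with the following property. For every formulation with fewer than $2^{n^\delta}$ inequalities, there is a cost vector $c\in\{1,\dots,n\}^E$ such that*

$$z(c)<\mathrm{OPT}(c)/n^{1-\varepsilon}.$$

Proof. Let $H_1,\dots,H_N$ be the columns of a matrix over $\mathbb F_q$ with $N-3d$ rows and kernel $\mathcal F$. No column is zero, since no member of $\mathcal F$ has exactly one non-zero coordinate. Put $W_i=\{aH_i:a\in\mathbb F_q\}$. Written in binary, these sets form a selection instance of order $N$, whose solutions correspond to the members of $\mathcal F$. Build the network as at the start of Section 5. For $f\in\mathcal F$, let $x^f$ be the feasible capacity vector given by Theorem 4.2 (i) and Definition 2.2 (i).

For a blocking list $S$, define costs $c_S$ as follows. The gate of $\xi_{i,aH_i}$ costs $M$ when $a\notin S_i$. All other gates cost 1, and all remaining edges cost $M$. By Definition 2.2 (ii) and Theorem 4.2 (ii), a solution of cost less than $M$ would give some $f\in\mathcal F$ with $f_i\in S_i$ for all $i$. Hence $\mathrm{OPT}(c_S)\ge M$. Moreover,

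$$c_Sx^f-4\Lambda=2(M-1)\big(\operatorname{miss}(f,S)-\theta\big),\qquad\theta=\frac{2\Lambda-K}{M-1}\in[1/M,1].\tag{17}$$

Suppose that a formulation with $r$ inequalities has $z(c_S)\ge4\Lambda$ for every blocking $S$. By linear programming duality, on the solutions of the formulation, $c_Sx-4\Lambda$ equals a non-negative constant plus a non-negative combination of the $r$ slacks. Evaluate this identity at a fixed extension of each $x^f$. It expresses the matrix (17) as a sum of at most $r+1$ non-negative matrices of rank one. Lemma 6.2 gives

$$r+2\ge\frac{2^{\lfloor\sqrt N\rfloor}}{MN}.$$

Since $M$ and $n$ are polynomial in $N$, this implies $r\ge2^{n^\delta}$ for some $\delta>0$ depending only on $\varepsilon$. Every smaller formulation therefore has $z(c_S)<4\Lambda$ for some blocking $S$, and the theorem follows from (13). ∎

## 7 Extensions.

The lower bounds on OPT use only the set of edges that receive capacity. Theorem 5.1 therefore remains true when larger batches are also sold, provided that on each edge they cost at least as much as a unit-batch. It remains true when flows must be integral, since the routings constructed from 0/1 solutions are integral. The proofs of Section 2 also apply when the two directions of an edge share its capacity, with each pair in Theorem 2.3 read as a single undirected demand.

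Our instances use their existing capacity completely, and their batch costs take the two values 1 and $M$. We have proved nothing about algorithms that may exceed the existing capacities by a fixed percentage, or about networks in which all batches cost the same. Either restriction may help to explain the good computational results in [6].

Finally, the construction of Theorem 2.5 uses all three demands. Whether the factor $n^{1-\varepsilon}$ is also hard to achieve with one or two demands is not settled here.
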